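# CarpeDiem Revisited: One Search and One Induction Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

`CarpeDiem`, due to Esposito and Radicioni (2009), computes an optimal label sequence while skipping much of the work of the Viterbi algorithm. It interleaves a forward search, a backward search and the computation of pruning bounds. The original proof of its soundness treats these separately, through a conditional lemma and two linked inductions.

In this paper we give a simpler proof for the same algorithm under the same hypotheses. We attach one phantom vertex to each layer of the graph. The forward search then becomes the backward search applied to a phantom, and each pruning bound becomes the reward of a phantom. Soundness reduces to a single statement about a single procedure, proved by one induction and one chain of inequalities. We also recover the complexity bounds.

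**Keywords:** Viterbi algorithm, sequence labeling, exact inference, branch and bound

## 1. Introduction

A sequential classifier labels $T$ observations jointly, choosing among $K$ labels for each. For instance, a tagger may need the neighbors of the word *book* to decide whether it is a noun or a verb. When only adjacent labels interact, the Viterbi algorithm (Viterbi, 1967) finds the best labeling in $\Theta(TK^2)$ time, which is costly for large $K$.

The `CarpeDiem` algorithm (Esposito and Radicioni, 2009) postpones the evaluation of unpromising labels and returns to them only on demand. The main theorem of that paper states that the result is nevertheless optimal. The difficulty in proving it is a mutual dependence. The forward search relies on rewards computed by the backward search, which in turn relies on bounds computed by the forward search.

In this paper we show that, on a slightly larger graph, the two searches are the same procedure and the bounds are themselves rewards. The mutual dependence becomes ordinary recursion on the previous layer. The larger graph serves only the analysis, and the algorithm is unchanged.

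The paper is organized as follows. We fix notation (Section 2), discuss earlier work (Section 3), and state the algorithm and its properties (Section 4). Section 5 presents the reduction and compares the two proofs, and Section 6 concludes. Appendix A proves soundness and Appendix B proves the complexity bounds. Algorithms and theorems are numbered as in the original paper.

## 2. Preliminaries

**Definition 1** Layered graph. *A layered graph has disjoint layers $L_1,\dots,L_T$ of $K$ vertices each, with an edge from every vertex of $L_t$ to every vertex of $L_{t+1}$. A vertex $x$ has a real "vertical" weight $S^0_x$. The edge from $x$ to $z$ has a real "horizontal" weight $S^1_{z,x}$.*

Weights may have any sign and may vary from layer to layer. The *reward* of a path is the total weight of its vertices and edges. We write $\gamma(z)$ for the largest reward of a path from $L_1$ to $z$, so that $\gamma(x)=S^0_x$ on $L_1$.

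We say that $z$ *follows* $L_t$ if its set of predecessors is $L_t$. Splitting off the last edge of a path to such a vertex gives the Viterbi recurrence

$$\gamma(z)=\max_{x\in L_t}\left(\gamma(x)+S^1_{z,x}\right)+S^0_z. \tag{1}$$

A vertex attaining this maximum is a *best predecessor* of $z$. The problem is to find a path of largest reward from $L_1$ to $L_T$.

## 3. Related Work

The closest work is Appendix A of Esposito and Radicioni (2009), which contains the only proof of the theorem known to us. Their Section 4.3 already observes that the stopping tests of the two searches differ only in the transition terms. We turn that resemblance into an identity. The pruning estimate we use is theirs, although we derive it from scratch. Later exact decoders, such as those of Kaji et al. (2010) and Cairo et al. (2016), are different algorithms, and their analyses do not cover `CarpeDiem`.

The general ingredients are classical. Pruning a dynamic program by bounds is studied by Morin and Marsten (1976) and, for memoized recursion, by Puchinger and Stuckey (2008). Ending a sorted scan once no unseen item can win is the principle of the threshold algorithm (Fagin et al., 2003).

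Our phantom vertices combine two familiar devices. One is the artificial sink, which turns the choice of a best endpoint into the choice of a best predecessor. The other is the optimistic stand-in for a set of states, as in the superstates of Raphael (2001) and the degenerate labels of Kaji et al. (2010). Our contribution is to notice that one vertex can play both roles, and that `CarpeDiem` already computes its reward.

## 4. The `CarpeDiem` Algorithm

The algorithm is given a real number $S^{1*}$ that is at least as large as every horizontal weight. It sorts each layer by nonincreasing vertical weight, breaking ties arbitrarily. We write $f_t$ for the first vertex of $L_t$, and `next(x)` for the vertex after $x$, or `nil` if there is none.

The algorithm stores rewards $\mathbb G(x)$ and bounds $\mathbb B_t$. A vertex is *open* once its $\mathbb G$ value has been written, and *closed* until then.

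The pseudocode below is that of Esposito and Radicioni, with variables renamed and the end-of-layer tests made explicit. The variables $b$ (best so far) and $c$ (candidate) are local to each call. Ties in an argmax may be resolved in any way.

### 4.1 Algorithm 2 – Main Procedure

```
for each x in L_1:  G(x) ← S0(x)
y*_1 ← argmax of G(x) over x in L_1
B_2 ← G(y*_1) + S1*
for t = 2, ..., T:  y*_t ← Forward(t)
return the path to y*_T
```

### 4.2 Algorithm 3 – Forward Search Strategy

```
Forward(t):
    b ← f_t;  c ← next(b)
    Open(f_t)
    while c ≠ nil and G(b) < B_t + S0(c):
        Open(c)
        b ← argmax of G(x) over x in {b, c}
        c ← next(c)
    B_{t+1} ← G(b) + S1*
    return b
```

### 4.3 Algorithm 4 – Backward Search Strategy

```
Open(z), where z follows L_t:
    b ← f_t;  c ← next(b)
    while c ≠ nil and c is open:
        b ← argmax of G(x) + S1(z,x) over x in {b, c}
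        c ← next(c)
    while c ≠ nil and G(b) + S1(z,b) < B_t + S0(c) + S1*:
        Open(c)
        b ← argmax of G(x) + S1(z,x) over x in {b, c}
        c ← next(c)
    G(z) ← G(b) + S1(z,b) + S0(z)
```

We say that `Open`$(z)$ *selects* its final $b$. The path returned by Algorithm 2 is traced back from $y^*_T$ through selected predecessors.

### 4.4 Algorithm Properties

The running time is measured with unit cost for reading, adding and comparing weights, and with $K\ge2$.

**Theorem 3** `CarpeDiem` *takes $O(TK^2)$ time on every input, and $O(TK\log K)$ time in the best case.*

The main theorem is soundness.

**Theorem 1** *For every $t\le T$, the computation of $y^*_t$ terminates, and*

$$\gamma(y^*_t)\ge\gamma(x)\qquad\text{for all }x\in L_t.$$

*Moreover, the path returned by* `CarpeDiem` *is optimal.*

## 5. Grounding the Forward Search on the Backward Search

**Definition 2** Phantom vertices. *For $1\le t\le T$, add a vertex $p_{t+1}$ of vertical weight $0$, with an incoming edge of weight $S^{1*}$ from every vertex of $L_t$. It has no outgoing edges and belongs to no layer. We use $\mathbb G(p_{t+1})$ as another name for the memory cell $\mathbb B_{t+1}$.*

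Since no path continues past a phantom, $\gamma$ is unchanged on the original vertices. The phantom $p_{t+1}$ follows $L_t$, so Equation 1 and Algorithm 4 apply to it. The number $S^{1*}$ still bounds every horizontal weight.

The edges entering a phantom all have the same weight, so it serves as a sink for the preceding layer. They also have the largest allowed weight, so its reward serves as a pruning bound. The next lemma removes the forward search from the analysis.

**Lemma A** *After initializing $\mathbb G$ on $L_1$,* `CarpeDiem` *performs the same computation as the sequence of calls*

$$\texttt{Open}(p_2),\ \ \texttt{Open}(f_2),\ \texttt{Open}(p_3),\ \ \dots,\ \ \texttt{Open}(f_T),\ \texttt{Open}(p_{T+1}), \tag{2}$$

*and $y^*_t$ is the vertex selected by* `Open`$(p_{t+1})$.

Only one procedure is left to verify.

**Theorem 2** *Every call* `Open`$(z)$ *made in running (2), including the recursive calls, terminates, selects a best predecessor of $z$, and sets $\mathbb G(z)=\gamma(z)$.*

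The optimality of $y^*_t$ is the special case $z=p_{t+1}$.

### 5.1 Example

Consider the graph in Figure 2 of Esposito and Radicioni (2009). The vertices $i_1,j_1,i_2,j_2$ have weights $100,50,5,100$. The edges from $i_1$ and $j_1$ into $j_2$ have weights $20$ and $40$, and $S^{1*}=60$.

**step (a)** `Open`$(p_2)$ selects $i_1$ and stores $160$, which is $\mathbb B_2$.

**step (b)** `Open`$(j_2)$ selects $i_1$ and stores $220$.

**step (c)** `Open`$(p_3)$ starts with $b=j_2$ and $c=i_2$. The test $220+60<160+5+60$ fails, so $j_2$ is selected and $i_2$ stays closed. This is the forward test $220<160+5$ with $60$ added to both sides.

### 5.2 Comparison with the Original Proof

The original proof introduces ideal values $\beta_t$ for the bounds. It proves a bounding lemma and the correctness of the backward search, both conditional on equalities $\mathbb B_t=\beta_t$. A second induction then establishes these equalities together with the correctness of the forward search. Table 1 shows what the reduction removes.

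| | Original proof | Present proof |
|---|---|---|
| Searches verified | two | one |
| Inductions on layers | two, one invoking the other | one |
| Pruning arguments | two | one |
| Correctness of $\mathbb B$ | a separate invariant | an instance of $\mathbb G=\gamma$ |
| Open vertices precede closed ones in a layer | used for soundness | used only for complexity |

Table 1: Structure of the two soundness proofs.

The only added step is Lemma A, a substitution in the pseudocode that involves no reasoning about optimal paths.

## 6. Conclusions

`CarpeDiem` is a single memoized, pruned evaluation of the Viterbi recurrence on a graph with one phantom per layer. The optimality of its endpoints, the exactness of its stored rewards and the validity of its bounds all follow from one fact: each call selects a best predecessor.

## Appendix A. Soundness

We prove Lemma A, deduce Theorem 1 from Theorem 2, and finally prove Theorem 2. No outside result is used.

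**Proof of Lemma A** All of $L_1$ is open, so `Open`$(p_2)$ exhausts that layer in its first loop. It selects a maximizer of $\mathbb G$ and stores the maximum plus $S^{1*}$. This is how Algorithm 2 sets $y^*_1$ and $\mathbb B_2$.

Now let $t\ge2$. A call to `Open` opens only its argument and vertices of earlier layers. Hence, just after `Forward`$(t)$ has called `Open`$(f_t)$, the only open vertex of $L_t$ is $f_t$. A call `Open`$(p_{t+1})$ made at this point therefore skips its first loop.

In the rest of that call, substitute $S^1_{z,x}=S^{1*}$ and $S^0_z=0$. The constant $S^{1*}$ cancels from the loop test and from the argmax, and the last line becomes $\mathbb B_{t+1}\leftarrow\mathbb G(b)+S^{1*}$. This is exactly the rest of `Forward`$(t)$. ■

**Proof of Theorem 1** By Lemma A and Theorem 2, the computation terminates and $y^*_t$ is a best predecessor of $p_{t+1}$. Thus it maximizes $\gamma(x)+S^{1*}$, and hence $\gamma(x)$, over $L_t$.

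Every selected predecessor is a best one, so by Equation 1 the path traced back from $y^*_T$ has reward $\gamma(y^*_T)$. ■

**Proof of Theorem 2** We use induction on the index $t$ of the layer that $z$ follows.

*The values read are exact.* The call reads $\mathbb G$ only at $p_t$, at $f_t$, and at vertices of $L_t$ that it has found open or has opened itself.

- If $t=1$, then $\mathbb G=\gamma$ on $L_1$ by initialization. The first loop exhausts the layer, so no phantom is read.
- If $t>1$, sequence (2) opens $p_t$ and $f_t$ before any call on a vertex following $L_t$. Both $p_t$ and the vertices of $L_t$ follow $L_{t-1}$, so by induction all calls on them terminate and store $\gamma$.

In either case we may replace each value of $\mathbb G$ that the call reads by $\gamma$. Every iteration advances $c$, so the call terminates.

*The vertices skipped cannot win.* On exit, $b$ maximizes $\gamma(x)+S^1_{z,x}$ over the vertices before $c$, because both loops keep a running maximum. If $c$ is `nil`, these vertices are all of $L_t$.

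Otherwise $t>1$, and the inequality in the second loop test has failed. Each $x\in L_t$ has the same predecessors as $p_t$, through edges that are no heavier. Equation 1 therefore gives

$$\gamma(x)\le\gamma(p_t)+S^0_x. \tag{3}$$

If $x$ is $c$ or comes after $c$, then

$$
\begin{aligned}
\gamma(x)+S^1_{z,x}
&\le\gamma(p_t)+S^0_x+S^{1*} &&\text{by (3) and } S^1_{z,x}\le S^{1*}\\
&\le\gamma(p_t)+S^0_c+S^{1*} &&\text{since the layer is sorted}\\
&\le\gamma(b)+S^1_{z,b} &&\text{since the test failed.}
\end{aligned}
$$

Thus $b$ is a best predecessor of $z$. By Equation 1, the last line of the call stores $\gamma(z)$. ■

## Appendix B. Complexity

**Proof of Theorem 3** Sorting the layers and initializing take $O(TK\log K)$ time, and tracing the path takes $O(T)$. Each call to `Open` takes $O(K)$ time apart from its recursive calls. By Lemma A, it remains to count the calls made in running (2).

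*Worst case.* For $t\ge2$, a vertex of $L_t$ other than $f_t$ is opened only as a candidate $c$, at a time when all vertices before it are open. So the open vertices of a layer always form an initial segment of its order.

The second loop, if entered, starts at a closed vertex, and each of its recursive calls opens only the current candidate in that layer. It therefore calls `Open` only on closed vertices. The calls listed in (2) also have closed arguments. Hence there is at most one call per vertex, phantoms included. This gives at most $T(K+1)$ calls and $O(TK^2)$ time in total.

*Best case.* Suppose that every horizontal weight equals $S^{1*}$, so that (3) is an equality. Whenever the second loop tests a candidate $c\in L_t$, we have

$$\gamma(b)\ \ge\ \gamma(f_t)\ =\ \gamma(p_t)+S^0_{f_t}\ \ge\ \gamma(p_t)+S^0_c.$$

By Theorem 2 the stored values are exact, so the test fails. Only the $2T-1$ calls listed in (2) are made. They take $O(TK)$ time, and the total is $O(TK\log K)$. ■
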